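# The Exact Worst-Case Bias of the Least Squares Minimum Norm Estimator, with and without Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $1+o(1)$, the largest bias of the minimum norm least squares estimator over a class of parameters, the maximum being taken after the design is drawn. The class may be any ellipsoid, or the cone on which Mahdaviyeh and Naulet (2019) compared the bias with the risk of the null estimator. The answer is the solvability threshold of an equation for a $2\times2$ matrix. It holds under a single non-degeneracy condition on the spectrum, with no spikes, no spectral gaps, and no upper bound on the dimension or the condition number. Four moments suffice, and this exponent cannot be lowered. For spike models with $o(n)$ spikes we also give explicit almost-sure equivalents of the worst-case bias and of the variance.

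## 1 Introduction

The *minimum norm least squares* (MNLS) estimator is the basic example of a method that fits noisy data exactly and may still predict well. Mahdaviyeh and Naulet (2019) studied it under the spike covariance model of Johnstone (2001), in the *High Dimensional Low Sample Size* (HDLSS) regime $d/n\to\infty$. Their main theorem bounds the bias, relative to the risk of the null estimator, simultaneously for all parameters in a cone around the spiked eigenvectors.

Much sharper results have since been proved for a parameter fixed before the design is drawn. They do not give the supremum over the cone, because the worst parameter depends on the design. We will see that the two quantities can differ by an unbounded factor.

We find the exact first-order behaviour of this supremum. The result needs no spike structure, and it covers spectra for which interpolation is not even consistent. The difficulty is that the worst case depends jointly on the kernel and the row space of the design. We encode both in the signature of one indefinite quadratic form, and follow this signature as the observations arrive.

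Sections 1.1 and 1.2 describe the model, Section 1.3 reviews earlier work, and Section 1.4 fixes notation. The theorems are stated in Section 2 and discussed in Section 3. The proofs are in Section 4, and the random matrix estimates they use are in Appendix A.

### 1.1 Set up and assumptions

We observe $Y_i=\theta^\top X_i+\xi_i$ for $i=1,\dots,n$. The $X_i\in\mathbb R^d$, $d>n$, are i.i.d. and centered, with covariance $\Sigma\succ0$. The noise is i.i.d., centered, independent of the design, and has variance $\sigma^2$. We work in an eigenbasis, so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. All these quantities may depend on $n$.

Write the design matrix as $\mathbf X=\mathbf Z\Sigma^{1/2}$, and let $\Pi$ be the orthogonal projector onto $\ker\mathbf X$. The MNLS estimator is $\hat\theta=\mathbf X^\dagger\mathbf Y$. Its predictive risk given $\mathbf X$ is the sum of
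$$B_{\mathbf X}(\theta)^2=\|\Sigma^{1/2}\Pi\theta\|^2\qquad\text{and}\qquad V_{\mathbf X}=\sigma^2\|\Sigma^{1/2}\mathbf X^\dagger\|_F^2 .$$
The null estimator has risk $\theta^\top\Sigma\theta$. For $\Theta\succ0$, and for the cone $\mathcal A(m,\delta)=\{\theta:\sum_{j>m}\theta_j^2\le\delta\|\theta\|^2\}$, we study
$$W_{\mathbf X}(\Theta)=\sup_{\theta^\top\Theta^{-1}\theta\le1}B_{\mathbf X}(\theta)^2,\qquad \mathcal B_{\mathbf X}(m,\delta)=\sup_{0\ne\theta\in\mathcal A(m,\delta)}\frac{B_{\mathbf X}(\theta)^2}{\theta^\top\Sigma\theta}.$$
Throughout, $r=\delta/(1-\delta)$.

**Assumption 1 (Design, weak).** There is a bounded function $\varphi$, independent of $n$ and vanishing at infinity, such that the rows $Z_i$ of $\mathbf Z$ satisfy
$$\mathbb E\big[(Z_i^\top MZ_i-\operatorname{Tr}M)^2\,\mathbf 1\{|Z_i^\top MZ_i-\operatorname{Tr}M|>x\}\big]\le\varphi(x)$$
for all $x\ge0$ and all matrices with $\|M\|_F\le1$.

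This allows dependent coordinates. It is implied by the next assumption (see Section A.2), which is that of Mahdaviyeh and Naulet with the usual coupling across $n$ made explicit.

**Assumption 2 (Design, strong).** $\mathbf Z$ is the upper left corner of an infinite array of i.i.d. variables with mean zero, unit variance and finite fourth moment.

Define $\tau>0$ by $\operatorname{Tr}\Sigma(\Sigma+\tau I)^{-1}=n$, and put
$$S=\Sigma(\Sigma+\tau I)^{-1}=\operatorname{diag}(s_j),\qquad \nu=\operatorname{Tr}S^2/n\in(0,1).$$

**Assumption 3 (Spectrum).** $\nu\le\nu_0$ for some $\nu_0<1$ independent of $n$.

The usual deterministic equivalent of $V_{\mathbf X}$ is $\sigma^2\nu/(1-\nu)$, so we only ask that it be $O(\sigma^2)$. Examples are $\Sigma=I$ with $d\ge(1+\varepsilon)n$, and $\lambda_j=j^{-a}$ with $a>1$ and $d/n\to\infty$.

### 1.2 Spike model and HDLSS regime

Mahdaviyeh and Naulet take $d/n\to\infty$, a fixed number $m$ of separated spikes with $\lambda_1\asymp\lambda_m\gg d/n$, and remaining eigenvalues of order one. With $\epsilon_n=\frac1n\vee\frac d{n\lambda_1}$, their Theorem 1 states that, almost surely,
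$$\mathcal B_{\mathbf X}(m,\delta)=O\big(\epsilon_n(\delta+\epsilon_n)\big),\qquad V_{\mathbf X}\le\frac{\sigma^2m}n\Big\{1+o(1)+O\Big(\sqrt{\tfrac{n\lambda_1}d\big(1\vee\tfrac{\lambda_1}d\big)}\Big)\Big\}+O\Big(\frac{\sigma^2n}d\Big).\tag{1.1}$$
Our almost-sure result uses the following wider model.

**Assumption 4 (Spikes).** With $\tau_0=n^{-1}\sum_{j>m}\lambda_j$, we have $1\le m=o(n)$, $\lambda_{m+1}=o(\tau_0)$ and $\lambda_{m+1}=o((1-\delta)\lambda_m)$.

It implies Assumption 3 for large $n$, since $\tau\ge\tau_0-\lambda_{m+1}$ and $\nu\le m/n+\lambda_{m+1}/\tau\to0$.

### 1.3 Related work

For a fixed parameter, Tsigler and Bartlett (2023) and Lecué and Shang (2022) identify the order of the risk, refining Bartlett et al. (2020). Hastie et al. (2022) compute its limit when $d\asymp n$. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove, under concentration and regularity hypotheses, dimension-free approximations of the form
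$$B_{\mathbf X}(\theta)^2\approx\frac{\tau^2\,\theta^\top\Sigma(\Sigma+\tau I)^{-2}\theta}{1-\nu}.\tag{1.2}$$
Li and Sonthalia (2025) give explicit formulas for one spike. In all these results $\theta$ is independent of the design.

Bounds valid for all $\theta$ at once appear in Bartlett et al. (2020), and follow from the Gaussian uniform convergence bounds of Koehler et al. (2021). For $\Theta=I$, the quantity $W_{\mathbf X}$ is the squared radius of a random section of an ellipsoid; see Hinrichs et al. (2021) and Guédon et al. (2026). That case involves only the kernel, it is accessible to Gaussian comparison inequalities, and we claim no novelty for it. For other ellipsoids, and for $\mathcal B_{\mathbf X}$, the row space component of $\theta$ matters too.

Norms of functions of random matrices can often be compared with norms of free operators (Belinschi and Capitaine, 2017; Bandeira et al., 2023; Brailovskaya and van Handel, 2024). Those results concern bounded coefficients in comparable dimensions, or have errors that depend on the dimension. Our convex description of the threshold is in the spirit of the formulas for free operators of Lehner (1999) and Parmaksiz and van Handel (2025). To our knowledge, neither the formula below nor its validity with vanishing relative error for arbitrary $d$ and $\Theta$ was known.

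Three proof ideas are borrowed:

- Exchanging regularization for observations along an approximate martingale comes from Cheng and Montanari (2024).
- Following a spectral edge one observation at a time comes from Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018).
- The elimination of the non-spiked block in Section 4.5 follows Tsigler and Bartlett (2023).

### 1.4 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the operator, Frobenius and Schatten norms. Symmetric matrices are identified with quadratic forms. A form is *balanced* if it is nondegenerate and has equally many positive and negative eigenvalues.

For a $d\times d$ matrix $x$, we put $\bar x=\operatorname{Tr}x/n$; note that the divisor is $n$. For a $2\times2$ matrix $G$, we put $\widehat G=G\otimes I_d$. For a $2d\times2d$ matrix $R$, we let $\langle R\rangle$ be the $2\times2$ matrix of the traces of its four blocks.

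## 2 Main results

### 2.1 The worst-case bias for a general spectrum

The number $g=1/\tau$ solves $\operatorname{Tr}(\Sigma^{-1}+gI)^{-1}=n/g$. The worst-case bias is governed by a $2\times2$ version of this equation.

**Definition 1.** For $t>0$ let
$$J_t=\begin{pmatrix}t^{-1}\Sigma^{-1/2}\Theta\Sigma^{-1/2}&\Sigma^{-1}\\ \Sigma^{-1}&I\end{pmatrix}.$$
Call $t$ *admissible* if there is a symmetric $2\times2$ matrix $G$ with positive diagonal such that $G$ and $J_t+\widehat G$ are balanced and
$$\big\langle(J_t+\widehat G)^{-1}\big\rangle=nG^{-1}.\tag{2.1}$$
Let $W(\Theta)$ be the infimum of the admissible $t$.

Equation (2.1) has three scalar unknowns, whatever the dimension. Lemma 5 shows that $W(\Theta)$ is also the value of a convex program in four variables.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold.*

*(i) For every deterministic sequence $\Theta\succ0$,*
$$W_{\mathbf X}(\Theta)/W(\Theta)\to1\quad\text{in probability}.$$
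*Moreover, with $\beta=(I-S)\Sigma^{1/2}\Theta\Sigma^{1/2}(I-S)$ and constants depending only on $\nu_0$,*
$$W(\Theta)\asymp\|\beta\|+(s_1^2+\nu)\operatorname{Tr}\beta/n.\tag{2.2}$$

*(ii) Let $1\le m<d$ and $0<\delta<1$ be arbitrary sequences. Put $\Omega=\operatorname{diag}(I_m,-r^{-1}I_{d-m})$ and $\Theta_\mu=(\Sigma-\mu\lambda_m\Omega)^{-1}$. Then*
$$\frac{\mathcal B_{\mathbf X}(m,\delta)}{\inf_{0<\mu<1}W(\Theta_\mu)}\to1\quad\text{in probability}.$$
*The denominator has the order of $\max_j\beta_j+(s_1^2+\nu)n^{-1}\sum_j\beta_j$, where*
$$\beta_j=(1-s_j)^2\quad(j\le m),\qquad\beta_j=(1-s_j)^2\min\{1,r\lambda_j/\lambda_m\}\quad(j>m).$$

**Remark.** The matrix $\Theta$ need not commute with $\Sigma$, and both may be arbitrarily ill conditioned. The error is relative, so the theorem is informative however fast the bias vanishes or diverges.

The next statement applies to some laws that have all moments of order less than four.

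**Proposition 3.** *Let the entries of $\mathbf Z$ be i.i.d. with a fixed centered law of unit variance such that $x^4\,\mathbb P(|Z_{11}|>x)\to\infty$. There are covariances satisfying Assumption 3 for which $W_{\mathbf X}(\Sigma^{-1})/W(\Sigma^{-1})\to\infty$ in probability.*

### 2.2 Almost-sure equivalents under the spike model

For $j\le m$ let $c_j=\tau_0/\lambda_j$, and define
$$\Psi=\max\Big\{\sum_{j\le m}\Big(\frac{c_j\phi_j+\psi_j}{1+c_j}\Big)^2:\ \phi,\psi\in\mathbb R^m,\ \|\phi\|=1,\ \|\psi\|^2\le r\sum_{j\le m}c_j\phi_j^2\Big\}.$$

**Theorem 4.** *Under Assumptions 2 and 4, with $0\le\delta<1$, almost surely*
$$\mathcal B_{\mathbf X}(m,\delta)=(1+o(1))\Psi,\qquad V_{\mathbf X}=(1+o(1))\frac{\sigma^2}n\Big\{\sum_{j\le m}\frac1{(1+c_j)^2}+\sum_{j>m}\frac{\lambda_j^2}{\tau_0^2}\Big\}.$$

**Remark.** Testing the $m$-th coordinate, and using the triangle inequality, gives
$$\Big(\frac{c_m+\sqrt{rc_m}}{1+c_m}\Big)^2\le\Psi\le(c_m+\sqrt{rc_m})^2.\tag{2.3}$$
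The left side equals $\Psi$ when the spikes are equal. The variance formula is the leading term of the known equivalent $\sigma^2\nu/(1-\nu)$. We include it to make both halves of (1.1) sharp under their original hypotheses.

## 3 Discussion

### 3.1 General discussion

The maximum of the fixed-parameter formula (1.2) over the ellipsoid is $\|\beta\|/(1-\nu)$. This accounts for the first term of (2.2). The second term is the cost of letting $\theta$ depend on the design.

For example, take $\Theta=\Sigma^{-1}$, so that $\beta=(I-S)^2$. Then $\operatorname{Tr}\beta\ge\max\{d-2n,(1-\nu)^2n\}$ and $\nu\ge n/d$. Hence, with probability tending to one,
$$\sup_{\theta\ne0}\frac{B_{\mathbf X}(\theta)^2}{\theta^\top\Sigma\theta}\asymp(s_1^2+\nu)\frac dn .$$
One eigenvalue of order at least $\tau$ is enough to make this of order $d/n$. In contrast, (1.2) never exceeds $1/(1-\nu)$ times the null risk.

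### 3.2 What happens for spikes of order $d/n$?

Mahdaviyeh and Naulet ask for a lower bound on the bias when $d/(n\lambda_j)$ has a finite positive limit. Theorem 4 gives the exact answer for their criterion. Take $\delta$ fixed and equal spikes with $c_j\to c$. The limit of $\mathcal B_{\mathbf X}$ is
$$\Big(\frac{c+\sqrt{rc}}{1+c}\Big)^2 .$$
So the squared bias is eventually below the null risk on the whole cone if $\delta<1/(1+c)$, and exceeds it somewhere on the cone if $\delta>1/(1+c)$. Formula (1.2) gives $c^2/(1+c)^2$ for every $\delta<1$ and does not show this transition.

### 3.3 Comparison with Mahdaviyeh and Naulet (2019)

In the setting of (1.1) we have $c_m\asymp d/(n\lambda_m)\to0$. Theorem 4 then gives, almost surely,
$$\mathcal B_{\mathbf X}(m,\delta)\sim\Big(c_m+\sqrt{\frac{\delta c_m}{1-\delta}}\Big)^2,\qquad V_{\mathbf X}\sim\sigma^2\Big(\frac mn+\frac{n\sum_{j>m}\lambda_j^2}{(\sum_{j>m}\lambda_j)^2}\Big).$$
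Both upper bounds become equivalents. The floor $1/n$ in $\epsilon_n$ disappears. So does the diverging factor in the variance, which had forced an upper limit on $\lambda_1$. Theorem 2 then removes the spike model altogether.

### 3.4 Further directions

Theorem 2 gives convergence in probability, without a rate. We prove almost-sure convergence only under the spike model. The regime $\nu\to1$, which contains the interpolation threshold, is not covered.

## 4 Proofs

### 4.1 Preliminaries

It is convenient to allow a general loss matrix $A\succ0$. Put $W_{\mathbf X}(A,\Theta)=\|A^{1/2}\Pi\Theta\Pi A^{1/2}\|$, and define $W(A,\Theta)$ by Definition 1 with
$$J_t=\begin{pmatrix}b/t&\Sigma^{-1}\\\Sigma^{-1}&a\end{pmatrix},\qquad a=\Sigma^{-1/2}A\Sigma^{-1/2},\quad b=\Sigma^{-1/2}\Theta\Sigma^{-1/2}.$$
The theorem concerns $A=\Sigma$. For fixed $A$ and $\Theta$, dividing $\Sigma$ by a constant leaves $\Pi$ unchanged and multiplies $J_t$ and $G$ by that constant. We therefore take $\tau=1$ in Sections 4.1–4.4, and set
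$$\alpha=SaS,\qquad\beta=SbS,\qquad\gamma=\|a^{1/2}\beta a^{1/2}\|.$$

**A partial Legendre transform.** Let $\mathbf G=\begin{pmatrix}\mathbf u&\mathbf g\\\mathbf g&\mathbf v\end{pmatrix}$ have symmetric blocks, with $\mathbf u\succ0$. Define $p(\mathbf G)=\mathbf g\mathbf u^{-1}\mathbf g-\mathbf v$ and
$$\mathbf G^\sharp(x,y)=-\min_{x'}\{\mathbf G(x',x)+2y^\top x'\}=\|\mathbf u^{-1/2}(\mathbf gx+y)\|^2-x^\top\mathbf vx .$$
By the Schur complement criterion, $\mathbf G$ is balanced if and only if $p(\mathbf G)\succ0$. Completing squares gives
$$(\mathbf G_1+\mathbf G_2)^\sharp(x,w)=\min_y\{\mathbf G_1^\sharp(x,y)+\mathbf G_2^\sharp(x,w-y)\},\tag{4.1}$$
$$\mathbf G^{-1}(y,w)=\min_x\{\mathbf G^\sharp(x,y)-2w^\top x\}\quad\text{if }\mathbf G\text{ is balanced}.\tag{4.2}$$
When the arguments are matrices, we sum the form over their columns. In particular,
$$J_t^\sharp(x,y)=t\|\beta^{-1/2}h\|_F^2-\|a^{1/2}x\|_F^2,\qquad h=(I-S)x+Sy .$$

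For $G=\begin{pmatrix}u&g\\g&v\end{pmatrix}$ we have
$$Q:=G^\sharp=\begin{pmatrix}P&\omega\\\omega&N\end{pmatrix},\qquad P=\frac{g^2}u-v,\quad\omega=\frac gu,\quad N=\frac1u .$$
This is a diffeomorphism from $\{u>0,\det G<0\}$ onto $\{P,N>0\}$. The letters $G$ and $Q$ will always be related in this way, and from now on $\mathbf G=J_t+\widehat G$. For matrices we write $Q(x,y)=\widehat G^\sharp(x,y)=P\|x\|_F^2+2\omega\operatorname{Tr}x^\top y+N\|y\|_F^2$.

**Certificates.** For $x,y\in\mathbb R^{d\times d}$ and $\eta\in\mathbb R$, let
$$\mathcal E_{t,Q}(x,y,\eta)=J_t^\sharp(x,y)+Q(x,\eta I-y)-nQ(\bar x,\eta).$$
This expression is linear in $(t,Q,A)$ and nondecreasing in $t$. Call $(t,Q)$ a *certificate* if $t,P,N>0$ and $\mathcal E_{t,Q}\ge0$ everywhere.

When $P,N>0$ and $p(\mathbf G)\succ0$, define the $2\times2$ form
$$F_t(Q)(\zeta,\eta)=\frac1n\min_{x,y:\ \bar x=\zeta}\{J_t^\sharp(x,y)+Q(x,\eta I-y)\}=\frac1n\min_{\bar x=\zeta}\mathbf G^\sharp(x,\eta I).$$
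By (4.1), $p(\mathbf G)$ is nondecreasing in $t$ and $Q$, so the domain is closed upwards. As a minimum of nondecreasing affine functions, $F_t$ is nondecreasing and concave for the order $\preceq$. By (4.2),
$$\min_\zeta\{F_t(Q)(\zeta,\eta)-2w\zeta\}=n^{-1}\langle\mathbf G^{-1}\rangle(\eta,w),\qquad\min_\zeta\{Q(\zeta,\eta)-2w\zeta\}=G^{-1}(\eta,w).\tag{4.3}$$
Hence $F$ is smooth, and (2.1) is the equation $F_t(Q)=Q$.

**Lemma 5.**

*(i) Every certificate satisfies*
$$2\omega>P+N,\qquad P+2\omega+N\le4t/\bar\beta,\qquad t\ge\gamma\vee\tfrac18(\|\alpha\|+\bar\alpha)\bar\beta .$$

*(ii) If $(t,Q)$ is a certificate, then $F_t$ has a fixed point $Q'\succeq Q$. A level $t$ is admissible if and only if it has a certificate.*

*(iii) $W(A,\Theta)$ is nondecreasing, homogeneous of degree one and subadditive in each argument.*

*Proof.* (i) Put $\kappa=2\omega-P-N$. At $x=S+h$, $y=x-I$, $\eta=-1$, the inequality $\mathcal E\ge0$ reads
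$$t\|\beta^{-1/2}h\|_F^2-\|a^{1/2}x\|_F^2-\kappa\|x\|_F^2-nQ(1+\bar h,-1)\ge0 .$$
The choice $h=0$ gives $\kappa(1-\nu)\ge\bar\alpha>0$. The choice $h=-2\beta/\bar\beta$ then gives $P+2\omega+N\le4t/\bar\beta$.

Next take $\eta=0$ and a unit vector $e$. The choice $x=y=ee^\top$ gives $a\preceq t\beta^{-1}$, that is, $\gamma\le t$. The choice $x=See^\top$, $y=-(I-S)ee^\top$ gives $e^\top\alpha e\le P+2\omega+N$. Since also $\bar\alpha\le\kappa\le P+2\omega+N$, part (i) follows.

(ii) Take $\eta=0$, $x=ee^\top$ and minimize over $y$. This gives $p(\mathbf G)\succeq(P/n)I$. Thus $F_t(Q)$ is defined, and $F_t(Q)\succeq Q$. By monotonicity the iterates $F_t^k(Q)$ increase and are certificates. By (i) they are bounded, so they converge to a fixed point. This fixed point has $v=\omega^2/N-P>0$ by (i), so $t$ is admissible. Conversely, a fixed point is a certificate.

(iii) The claims about $A$ follow from (ii) and the form of $\mathcal E$. Exchanging the two blocks in (2.1) shows that, if $t$ is admissible for $(A,\Theta)$, then $1$ is admissible for $(\Theta/t,A)$. Thus $W(\Theta,A)\le t$. It follows that $W$ is symmetric, which gives the claims about $\Theta$. ∎

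Until the end of Section 4.3 we assume that, for a constant $K$,
$$\|\alpha\|+\bar\alpha=1,\qquad\max\{\|\beta\|,\ \bar\beta,\ \gamma,\ (1-\nu)^{-1}\}\le K.\tag{4.4}$$

**Lemma 6 (A strict certificate).** *There is a pair $(t^\circ,Q^\circ)$ depending only on $K$, with $t^\circ,P^\circ,N^\circ\ge1$, such that*
$$\mathcal E_{t^\circ,Q^\circ}(x,y,\eta)\ge\|x\|_F^2+\|a^{1/2}x\|_F^2+n(\bar x^2+\eta^2).\tag{4.5}$$

*Proof.* Take $Q(\zeta,\eta)=N(\zeta+\eta)^2-v\zeta^2$. Put $e=x+\eta I-y$, $w=\sqrt n(\bar x+\eta)$ and $\mathfrak h=\|\beta^{-1/2}h\|_F$. Then
$$\mathcal E_{t,Q}+\|a^{1/2}x\|_F^2=t\mathfrak h^2+N(\|e\|_F^2-w^2)+v(n\bar x^2-\|x\|_F^2).$$
The identity $x=h+S(e-\eta I)$ and its trace give, with $C=C(K)$,
$$|w|\le\sqrt K\mathfrak h+\sqrt\nu\|e\|_F,\qquad\|x\|_F\le\sqrt{\nu n}\,|\bar x|+C(\mathfrak h+\|e\|_F),$$
$$\|a^{1/2}x\|_F\le\sqrt K\mathfrak h+\|e\|_F+\sqrt n|\eta| .$$
With $c=1/(2K)$, the first two bounds imply
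$$\mathcal E_{t,Q}+\|a^{1/2}x\|_F^2\ge(t-CN-Cv)\mathfrak h^2+(cN-Cv)\|e\|_F^2+cv\,n\bar x^2 .$$
The three bounds also show that the right side of (4.5) is at most $C(\mathfrak h^2+\|e\|_F^2+n\bar x^2)$. Choose $v$, then $N$, then $t$ large enough. ∎

Call a certificate *$\rho$-regular* if $t,P,N,\omega\in[\rho,1/\rho]$ and $p(\mathbf G)\succeq\rho(I+a)$.

**Lemma 7.** *Let $Q=F_t(Q)$ be $\rho$-regular, and let $R=\mathbf G^{-1}$. There is $C=C(K,\rho)$ such that:*

*(i) $\|G\|,\|G^{-1}\|,\|R\|\le C$;*

*(ii) $\|Rf\|^2\le C\,e^\top p(\mathbf G)^{-1}e$ for every vector $f=(0,e)$;*

*(iii) within distance $1/C$ of $(t,Q)$, the map $F$ is defined and its first two derivatives in $(t,Q)$ are bounded by $C$.*

*Proof.* The bounds on $G^{\pm1}$ are immediate. Write $\mathbf G=\mathbf G_0+D^2$, where $D=\operatorname{diag}(\mathbf u,\mathbf v)^{1/2}$ and $\mathbf G_0$ is the off-diagonal part. Put $U=D\mathbf G_0^{-1}$ and $Y=D\mathbf G_0^{-1}D$.

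Since $g\asymp1$, the matrix $\mathbf g^{-1}=(\Sigma^{-1}+gI)^{-1}$ is $S$ times a bounded diagonal matrix. Moreover $S\mathbf uS=\beta/t+uS^2$ and $S\mathbf vS=\alpha+vS^2$. Hence $U$ and $\mathbf G_0^{-1}$ have operator norm at most $C$ and Frobenius norm at most $C\sqrt n$.

Regularity gives $\mathbf v\preceq Cp(\mathbf G)$. Therefore $\mathbf g\mathbf u^{-1}\mathbf g\succeq(1+1/C)\mathbf v$, and $\|Y\|$ is bounded away from one. By Woodbury's identity,
$$R=\mathbf G_0^{-1}-U^\top(I+Y)^{-1}U,\qquad DR=(I+Y)^{-1}U,\qquad DRD=(I+Y)^{-1}Y .$$
This proves (i).

For (ii), let $w=p(\mathbf G)^{-1}e$. Then $Rf=(\mathbf u^{-1}\mathbf gw,-w)$. Its squared norm is at most $Nw^\top(p(\mathbf G)+\mathbf v)w+\|w\|^2\le Cw^\top p(\mathbf G)w$.

For (iii), let $T=\binom DI$. We have shown that $\|TRT^\top\|\le C$ and $\|TR\|_F^2\le Cn$. Since $b\preceq t\mathbf u$, an increment of $(1/t,G)$ changes $\mathbf G$ by $T^\top ET$, where $E$ is a bounded linear function of the increment. For small increments the matrix stays invertible, hence balanced, with inverse
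$$R-RT^\top E(I+TRT^\top E)^{-1}TR .$$
So $\langle\mathbf G^{-1}\rangle/n$ has bounded derivatives. By (4.3), $F$ is a rational function of this matrix whose only denominator is the $(2,2)$ entry. At the fixed point that entry equals $-1/P$. ∎

### 4.2 Upper bound on the bias

In this section and the next we also assume $\bar\beta\ge1/K$, and we drop the arguments of $W$ and $W_{\mathbf X}$. Lemmas 5 and 6 give $1/(8K)\le W\le t^\circ$.

Let $E=\ker\mathbf Z$. For $x\in E$ and $\pi\in\mathbb R^n$, put $\theta=\Sigma^{-1/2}x+\mathbf X^\top\pi$. Every $\theta$ arises in this way, and $\Pi\theta=\Sigma^{-1/2}x$. Define
$$\mathcal L_t(x,\pi)=J_t^\sharp(x,\mathbf Z^\top\pi)=t\,\theta^\top\Theta^{-1}\theta-\|A^{1/2}\Pi\theta\|^2.\tag{4.6}$$
The next lemma contains the upper bound, together with three estimates needed for the lower bound.

**Lemma 8.** *Fix $\varepsilon\in(0,1]$. There is $Q^\varepsilon$ such that $(W+\varepsilon,Q^\varepsilon)$ is a certificate and the following holds. Let $t\in[W+\varepsilon,W+1]$, and let $Q\succeq Q^\varepsilon$ be a fixed point of $F_t$, both deterministic. Then $(t,Q)$ is $\rho$-regular with $\rho=\rho(K,\varepsilon)$. With probability tending to one, $\mathcal L_t$ is positive definite on $E\times\mathbb R^n$, so that $W_{\mathbf X}<t$. Moreover, for every deterministic sequence $e\ne0$,*
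$$\max\frac{(e^\top x)^2}{\mathcal L_t}\sim e^\top p(\mathbf G)^{-1}e,\qquad\sum_{j=1}^d\max\frac{x_j^2}{\mathcal L_t}\sim\frac nP,\qquad\max\frac{\pi_n^2}{\mathcal L_t}\sim\frac1{nN}.\tag{4.7}$$
*Here the maxima are over nonzero $(x,\pi)\in E\times\mathbb R^n$, and $\sim$ means that the ratio tends to one in probability.*

*Proof.* **Regularity.** Take a certificate at a level at most $W+\varepsilon/2$. Form its convex combination with $(t^\circ,Q^\circ)$, giving the latter the weight $\rho_0=\varepsilon/(2t^\circ)$, and call the resulting matrix $Q^\varepsilon$. The resulting level is at most $W+\varepsilon$. By (4.5), for every $t\ge W+\varepsilon$ the pair $(t,Q^\varepsilon)$ satisfies
$$F_t(Q^\varepsilon)\succeq Q^\varepsilon+\rho_0I,\qquad P,N\ge\rho_0,\qquad p(\mathbf G)\succeq\rho_0(I+a).$$
The last two properties pass to any $Q\succeq Q^\varepsilon$. Lemma 5(i) supplies the other bounds required for regularity.

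**Stability.** Let $\Delta'=Q-Q^\varepsilon$. Monotonicity gives $\Delta'\succeq\rho_0I$, and $\|\Delta'\|$ is bounded. By concavity, the differential of $F_t$ at $Q$ satisfies
$$dF_t(\Delta')\preceq F_t(Q)-F_t(Q^\varepsilon)\preceq\Delta'-\rho_0I\preceq(1-c)\Delta',\qquad c=c(K,\varepsilon)>0 .$$
By (4.3), near the fixed point the map $\sharp$ conjugates $F_t$ to $G\mapsto n\langle(J_t+\widehat G)^{-1}\rangle^{-1}$. At the fixed point the differential of the latter is $\Delta\mapsto G\langle R\widehat\Delta R\rangle G/n$, where $R=\mathbf G^{-1}$. The differential of $\sharp$ is $\Delta\mapsto-V^\top\Delta V$, where $V=\begin{pmatrix}-\omega&-N\\1&0\end{pmatrix}$. Hence $\Delta=V^{-\top}\Delta'V^{-1}\succ0$ is bounded, has bounded inverse, and satisfies
$$G\langle R\widehat\Delta R\rangle G\preceq(1-c)n\Delta .$$
Together with Lemma 7(i), this verifies the hypotheses of Proposition 10 in the appendix, with $J=J_t$.

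**Positivity.** By that proposition, with probability tending to one $\mathbf Z$ has rank $n$ and $J_t$ is balanced on $E\times E$. For $x\in E$ and $w\in\mathbb R^n$, Lagrange duality gives
$$\min_{\mathbf Zx'=w}J_t(x',x)=\max_\pi\{-\mathcal L_t(x,\pi)-2\pi^\top w\}.\tag{4.8}$$
At $w=0$ the left side is the Schur complement of the positive first block of $J_t|_{E\times E}$. It is therefore negative definite. So $\mathcal L_t(x,\pi)>0$ when $x\ne0$. When $x=0$ and $\pi\ne0$, positivity follows from (4.6).

**The three estimates.** Let $R_n$ and $q$ be as in Proposition 10. The lower right block of $R_n$ is the inverse of the Schur complement above. So the first maximum in (4.7) equals $-f^\top R_nf$ with $f=(0,e)$. Since $-f^\top Rf=e^\top p(\mathbf G)^{-1}e$, the first estimate follows from (A.1) and Lemma 7(ii). The second expression in (4.7) equals $-\langle R_n\rangle_{22}$, and $(G^{-1})_{22}=-1/P$.

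For the third, the unique critical value of $J_t(x',x)$ under the constraints $\mathbf Zx'=(0,\dots,0,1)^\top$ and $\mathbf Zx=0$ is $(q^{-1})_{11}$. Indeed, in the notation of Proposition 10, the critical point is $R'\mathbf zq^{-1}(1,0)^\top$. The same value is obtained by maximizing (4.8) over $x\in E$, which gives $\max\pi_n^2/\mathcal L_t$. Finally, $(q^{-1})_{11}\sim u/n=1/(nN)$ by (A.1). ∎

Fixed points above $Q^\varepsilon$ exist by Lemma 5(ii). Since $\varepsilon$ is arbitrary, $W_{\mathbf X}\le W+o_{\mathbb P}(1)$.

### 4.3 Lower bound on the bias

If $W_{\mathbf X}$ were noticeably smaller than $W$, the fixed points would vary slowly near $W$, and we could extrapolate them to a certificate below $W$. The next lemma makes this precise.

**Lemma 9.** *Under (4.4) and $\bar\beta\ge1/K$, we have $W_{\mathbf X}\ge W-o_{\mathbb P}(1)$.*

*Proof.* Otherwise there are $\varepsilon_0>0$ and a subsequence along which $\mathbb P(W_{\mathbf X}\le W-\varepsilon_0)\ge\varepsilon_0$. Below, $C$ depends only on $K$ and $\varepsilon_0$.

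Fix a small $\varepsilon<1/3$, and put $t_1=W+\varepsilon$, $t_2=W+3\varepsilon$, $t_3=W+1$. By Lemma 5(ii) there are fixed points $Q_i$ of $F_{t_i}$ with $Q_2\succeq Q_1\succeq Q^\varepsilon$ and $Q_3\succeq Q^1$. Lemma 8 applies to all three, and the regularity constant of $Q_3$ depends only on $K$.

On the event $W_{\mathbf X}\le W-\varepsilon_0$, equation (4.6) gives $\mathcal L_{t_1}\ge\varepsilon_0\theta^\top\Theta^{-1}\theta$. Hence
$$\mathcal L_{t_i}\le k_i\mathcal L_{t_1},\qquad k_i=1+(t_i-t_1)/\varepsilon_0\qquad(i=2,3).$$
This event has probability at least $\varepsilon_0$, and the right sides in (4.7) are deterministic. Therefore, along the subsequence,
$$P_i\le(k_i+o(1))P_1,\qquad N_i\le(k_i+o(1))N_1,\qquad p(\mathbf G_i)\preceq(k_i+o(1))\,p(\mathbf G_1).$$
For the last inequality, apply (4.7) to a vector $e$ that maximizes $e^\top p(\mathbf G_1)^{-1}e/e^\top p(\mathbf G_i)^{-1}e$.

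Take $n$ large. The case $i=3$ shows that $(t_1,Q_1)$ is $(1/C)$-regular, with $C$ independent of $\varepsilon$. The case $i=2$ shows that the diagonal entries of $Q_2-Q_1\succeq0$ are at most $C\varepsilon$. So $\|Q_2-Q_1\|\le C\varepsilon$.

Now put $(t_0,Q_0)=2(t_1,Q_1)-(t_2,Q_2)$, so that $t_0=W-\varepsilon$. For small $\varepsilon$ this point lies in the neighbourhood of Lemma 7(iii), and $t_0,P_0,N_0>0$. The map $(t,Q)\mapsto F_t(Q)-Q$ vanishes at $(t_1,Q_1)$ and $(t_2,Q_2)$, and its second derivatives are bounded by $C$. Hence $F_{t_0}(Q_0)-Q_0\succeq-C\varepsilon^2I$, which means
$$\mathcal E_{t_0,Q_0}(x,y,\eta)\ge-C\varepsilon^2n(\bar x^2+\eta^2).$$
By (4.5), a convex combination with $(t^\circ,Q^\circ)$, of weight $C\varepsilon^2$, is a certificate. Its level is at most $W-\varepsilon+C\varepsilon^2t^\circ$, which is less than $W$ for small $\varepsilon$. This contradicts Lemma 5(ii). ∎

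### 4.4 Summary of the proof of Theorem 2

**Part (i).** By homogeneity we may take $\tau=1$ and $A=\Sigma/(s_1^2+\nu)$. Then $\|\alpha\|+\bar\alpha=1$ and $\gamma=\|\beta\|/(s_1^2+\nu)$. Scale $\Theta$ so that $\gamma+\bar\beta=1$. Then $\|\beta\|\le2$, so (4.4) holds with $K$ depending only on $\nu_0$. Lemmas 5 and 6 give $1/9\le W\le t^\circ$, which is (2.2) once the scalings are undone.

It remains to remove the condition $\bar\beta\ge1/K$. The matrix $\Theta_*=(I+A)^{-1}$ has
$$\beta_*=S(I-S)(I+A)^{-1}\preceq S,\qquad a^{1/2}\beta_*a^{1/2}=(I-S)^2A(I+A)^{-1}\preceq I .$$
Since $\alpha=S(I-S)A$, the Cauchy–Schwarz inequality gives $\bar\beta_*\ge(1-\nu)^2/(1-\nu+\bar\alpha)\ge(1-\nu_0)^2/2$. So Lemmas 8 and 9 apply to $\Theta_*$, and to $\Theta+\varepsilon\Theta_*$ for each fixed $\varepsilon>0$. Both $W$ and $W_{\mathbf X}$ are monotone, homogeneous and subadditive in $\Theta$. Therefore
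$$|W_{\mathbf X}(A,\Theta)-W(A,\Theta)|\le2\varepsilon W(A,\Theta_*)+o_{\mathbb P}(1).$$
As $W(A,\Theta_*)$ is bounded and $\varepsilon$ is arbitrary, (i) follows.

**Part (ii).** We use the S-lemma (see Pólik and Terlaky, 2007): if $q_0,q_1$ are quadratic forms, $q_1$ is positive somewhere, and $q_0\ge0$ on $\{q_1\ge0\}$, then $q_0\succeq\mu'q_1$ for some $\mu'\ge0$.

The cone is $\{\theta^\top\Omega\theta\ge0\}$. It has nonempty interior and $\Pi\neq0$, so $\mathcal B_{\mathbf X}>0$. For $\mu\in[0,1]$ let
$$f(\mu)=\inf\{\theta^\top(\Sigma-\mu\lambda_m\Omega)\theta:B_{\mathbf X}(\theta)=1\}.$$
This function is concave and nonnegative, and it equals $1/W_{\mathbf X}(\Theta_\mu)$ for $\mu<1$. Restricting the infimum to the cone shows that $f\le1/\mathcal B_{\mathbf X}$. Conversely, the S-lemma gives $\mathcal B_{\mathbf X}\Sigma-\Pi\Sigma\Pi\succeq\mu'\Omega$, and the $(m,m)$ entry forces $\mu'\le\mathcal B_{\mathbf X}\lambda_m$. Thus $\max f=1/\mathcal B_{\mathbf X}$.

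Apply (i) at a deterministic, nearly optimal $\mu$. This gives $\mathcal B_{\mathbf X}\le(1+o_{\mathbb P}(1))\inf_\mu W(\Theta_\mu)$. In the other direction, concavity and nonnegativity give $\max_{0<i<k}f(i/k)\ge(1-2/k)\max f$ for every $k\ge4$. Apply (i) at these finitely many points, and then let $k\to\infty$.

Finally, $\Theta_{1/2}\preceq2\Theta_\mu$ for all $\mu\in(0,1)$. So the infimum has the order of $W(\Theta_{1/2})$, which (2.2) evaluates. ∎

### 4.5 Bias and variance under the spike model

We prove Theorem 4. The subscripts $H$ and $T$ denote the first $m$ and the last $d-m$ coordinates. Put
$$\Gamma_\ell=\mathbf Z_T\Sigma_T^\ell\mathbf Z_T^\top,\qquad D=\operatorname{diag}(c_j),\qquad M=\tau_0\mathbf Z_H^\top\Gamma_1^{-1}\mathbf Z_H .$$
We work on the almost-sure event of Lemma 11. There, $\Gamma_1/(n\tau_0)$, $M$ and $n\tau_0^2\mathbf Z_H^\top\Gamma_1^{-2}\mathbf Z_H$ are all $I+o(1)$ in operator norm. In particular, $(D+M)^{-1}=(I+o(1))(D+I)^{-1}$. Woodbury's identity gives, for every $w\in\mathbb R^n$,
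$$\Sigma_H^{1/2}(\mathbf X^\dagger w)_H=\tau_0(D+M)^{-1}\mathbf Z_H^\top\Gamma_1^{-1}w.\tag{4.9}$$

**Bias in the spiked directions.** Normalize $\theta$ in the cone so that $\phi=\Sigma_H^{1/2}\theta_H$ is a unit vector. The cone condition becomes $\tau_0\|\theta_T\|^2\le r\phi^\top D\phi$. In particular, $1\le\theta^\top\Sigma\theta\le1+r\lambda_{m+1}/\lambda_m=1+o(1)$. By (4.9),
$$\Sigma_H^{1/2}(\Pi\theta)_H=(D+M)^{-1}(D\phi+\psi),\qquad\psi=-\tau_0\mathbf Z_H^\top\Gamma_1^{-1}\mathbf X_T\theta_T .$$
The matrix sending $\theta_T$ to $\psi$, multiplied by its transpose, is $\tau_0M$. So, for given $\phi$, the vector $\psi$ ranges exactly over $\{\psi^\top M^{-1}\psi\le r\phi^\top D\phi\}$. Multiplying $r$ by $1+o(1)$ multiplies $\Psi$ by $1+o(1)$, because the maximum defining $\Psi$ may be taken over nonnegative vectors. Hence the supremum of $\|\Sigma_H^{1/2}(\Pi\theta)_H\|^2$ is $(1+o(1))\Psi$.

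**Bias in the other directions.** The same formula gives $\|\Pi(\theta_H,0)\|^2=\tau_0^{-1}\phi^\top D(D+M)^{-1}D\phi$. Hence, for large $n$,
$$\|\Sigma_T^{1/2}(\Pi\theta)_T\|^2\le\lambda_{m+1}\|\Pi\theta\|^2\le\frac{4\lambda_{m+1}}{\tau_0}\Big(\frac{c_m^2}{1+c_m}+rc_m\Big).$$
If $c_m\le1$, this is at most $16\Psi\lambda_{m+1}/\tau_0$ by (2.3). If $c_m>1$, it is at most $4(1+r)\lambda_{m+1}/\lambda_m$, while $\Psi\ge1/4$. In both cases it is $o(\Psi)$.

**Variance.** By (4.9), the spiked directions contribute $(1+o(1))n^{-1}\sum_{j\le m}(1+c_j)^{-2}$ to $V_{\mathbf X}/\sigma^2$. The other directions contribute $\operatorname{Tr}\Gamma_2(\mathbf X\mathbf X^\top)^{-2}$. The difference $(\mathbf X\mathbf X^\top)^{-2}-\Gamma_1^{-2}$ has rank at most $2m$ and norm at most $\|\Gamma_1^{-1}\|^2$. By Lemma 11, this second contribution is therefore
$$(1+o(1))\frac{\operatorname{Tr}\Sigma_T^2}{n\tau_0^2}+O\Big(\frac mn\,\frac{\lambda_{m+1}^2}{\tau_0^2}\Big).$$
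The last term is negligible against the spiked contribution, because $(1+c_m)\lambda_{m+1}/\tau_0\to0$. ∎

### 4.6 Proof of Proposition 3

Take $d=3n$ and $\Sigma=\operatorname{diag}(I_{2n},\varepsilon_nI_n)$ with $\varepsilon_n\to0$. Then $\nu\to1/2$, and $W(\Sigma^{-1})=O(1)$ by the deterministic bound (2.2).

Split $\mathbf Z=(\mathbf Z',\mathbf Z'')$ accordingly. If $p<1$ bounds the atoms of the entry law, each row of $\mathbf Z'$ lies in the span of the previous rows with probability at most $p^n$. So $\mathbf Z'$ has rank $n$ with probability tending to one.

Let $(i,j)$ be the position of an entry of $\mathbf Z''$ of largest modulus, and let $\theta=(0,\varepsilon_n^{-1/2}e_j)$, so that $\theta^\top\Sigma\theta=1$. For fixed $\mathbf Z$ with $\mathbf Z'$ of rank $n$, the first block of $\Pi\theta$ tends to $-(\mathbf Z')^\dagger\mathbf Z''e_j$ as $\varepsilon_n\to0$. The norm of this limit is at least $|Z''_{ij}|/\|Z'_i\|$. By independence, $\|Z'_i\|=O_{\mathbb P}(\sqrt n)$. By the tail condition, $|Z''_{ij}|/\sqrt n\to\infty$ in probability. A deterministic sequence $\varepsilon_n$ that decreases fast enough therefore gives the claim. ∎

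## A Random matrix estimates

### A.1 Indefinite forms on the kernel of the design

Let $E_k=\{Z_1,\dots,Z_k\}^\perp$. The inverse of a form on a subspace is extended by zero on the orthogonal complement.

**Proposition 10.** *Suppose that Assumption 1 holds, and fix $K\ge2$. Let $J$ (of size $2d$) and $G,\Delta$ (of size 2) be deterministic symmetric matrices. Suppose that $G$ and $J+\widehat G$ are balanced, that $\Delta\succ0$, and that $R_0=(J+\widehat G)^{-1}$ satisfies*
$$\langle R_0\rangle=nG^{-1},\qquad G\langle R_0\widehat\Delta R_0\rangle G\preceq(1-1/K)n\Delta,\qquad\|G^{\pm1}\|,\|\Delta^{\pm1}\|,\|R_0\|\le K .$$
*Then, with probability tending to one, $\dim E_n=d-n$, and $J$ is balanced on $E_{n-1}\times E_{n-1}$ and on $E_n\times E_n$. Let $R'$ and $R_n$ be its inverses on these two spaces, and let $\mathbf z=I_2\otimes Z_n$ and $q=\mathbf z^\top R'\mathbf z$. For every deterministic sequence $f\ne0$,*
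$$\langle R_n\rangle=nG^{-1}+o_{\mathbb P}(n),\quad q=nG^{-1}+o_{\mathbb P}(n),\quad f^\top R_nf=f^\top R_0f+o_{\mathbb P}(\|R_0f\|^2).\tag{A.1}$$

*Proof.* Normalize $\|R_0f\|=1$, and fix a large $L$. Constants $C$ depend only on $K$ and $\varphi$, for $n$ large in terms of $L$. The symbols $O$ and $o$ may also depend on $L$, and are uniform in $k$.

We construct successively the inverse $R_k$ of $J+(1-k/n)\widehat G$ on $E_k\times E_k$. Put $e_k=\|\langle R_k\rangle-nG^{-1}\|$, and let $y_k$ be the least $y$ such that $G\langle R_k\widehat\Delta R_k\rangle G\preceq yn\Delta$. Say that $R_k$ is *controlled* if
$$e_k\le n^{2/3},\qquad y_k\le K,\qquad\operatorname{Tr}R_k^4\le Ln,\qquad\|R_kf\|^2\le L.\tag{A.2}$$
The second condition implies $\|R_k\|_F^2\le Cn$, and the third implies $\|R_k\|\le\|R_k\|_4=O(n^{1/4})$. For large $L$, the matrix $R_0$ is controlled.

**One step.** Let $R=R_k$ be controlled, and put $H=\widehat G/n$. Since $\|HR\|=o(1)$, subtracting $H$ from the form does not change its signature. The new inverse is
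$$R'=(I-RH)^{-1}R=R+RHR' .$$
The Schatten norms of $R'$ are at most twice those of $R$, and $\|R'f\|\le2\|Rf\|$. Also $\|R'-R\|_1\le C$ and $\|R'-R\|_F=O(n^{-1/2})$.

Put $z=Z_{k+1}$ and $\mathbf z=I_2\otimes z$, and consider the three $2\times2$ matrices
$$q=\mathbf z^\top R'\mathbf z,\qquad\mathbf z^\top R'\widehat\Delta R'\mathbf z,\qquad\langle R'(\Delta\otimes zz^\top)R'\rangle .$$
Given the past, the first has mean $\langle R'\rangle$, and the other two have mean $\langle R'\widehat\Delta R'\rangle=\langle R\widehat\Delta R\rangle+O(1)$. Their entries are quadratic forms in $z$ whose matrices have Frobenius norm $O(\sqrt n)$. By Assumption 1, each entry deviates from its mean by more than $\varepsilon n$ with probability $o(1/n)$, for every fixed $\varepsilon>0$. The same then holds for some deterministic sequence $\varepsilon_n\to0$. Call $z$ *typical* if no entry deviates by more than $\varepsilon_nn$.

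For typical $z$ we have $q=nG^{-1}+o(n)$. So $q$ is balanced and $\|q^{-1}\|\le C/n$. We also have $\|R'\mathbf z\|_F^2\le Cn$. The space $E_k\times E_k$ is the direct sum of $E_{k+1}\times E_{k+1}$ and the range of $R'\mathbf z$. These two spaces are orthogonal for the form, which on the second is congruent to $q$. Hence $\dim E_{k+1}=\dim E_k-1$, the form stays balanced, and
$$R_{k+1}=R'-T,\qquad T=R'\mathbf zq^{-1}\mathbf z^\top R',\qquad\|T\|_F\le C .$$

We stop at the first atypical row or uncontrolled matrix. Let $\chi_k$ indicate that $R_0,\dots,R_k$ are controlled and that $Z_1,\dots,Z_{k+1}$ are typical. Set $\chi_{-1}=1$. An atypical row causes the stop with probability $o(1)$. We must bound the probability that a condition in (A.2) causes it.

**Estimates on an increment.** Write $D=D_k=R_{k+1}-R=R'\Xi R'$, where
$$\begin{aligned}\Xi&=(I+HR')^{-1}H-q^{-1}\otimes zz^\top\\&=-\frac Gn\otimes(zz^\top-I)+\Big(\frac Gn-q^{-1}\Big)\otimes zz^\top+\Xi',\qquad\|\Xi'\|=O(n^{-7/4}).\end{aligned}$$
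Let $\mathbb E_k$ denote expectation given the first $k$ rows. For any matrix $M$ determined by those rows,
$$\mathbb E_k\chi_k|\operatorname{Tr}M\Xi|=O\big(n^{-1}\|M\|_F+n^{-2}(\sqrt n+e_k)\|M\|_1\big),\tag{A.3}$$
$$|\mathbb E_k\chi_k\operatorname{Tr}M\Xi|=O(n^{-4/3}\|M\|_1),\qquad\mathbb E_k\chi_k(\operatorname{Tr}M\Xi)^2\le Cn^{-2}\|M\|_1^2.\tag{A.4}$$

To see this, note that $\mathbf z^\top M\mathbf z$ has $L^2$ norm at most $C\|M\|_1$, and its centered version has $L^2$ norm at most $C\|M\|_F$. For typical $z$ we have $\|G/n-q^{-1}\|\le Cn^{-2}\|q-nG^{-1}\|$, and $q-nG^{-1}$ has $L^2$ norm $O(\sqrt n+e_k)$. The Cauchy–Schwarz inequality now gives (A.3). For the first bound in (A.4), the leading term of $\Xi$ is centered. Its contribution on the typical event is thus minus its contribution on the atypical one, which is $O(n^{-3/2}\|M\|_F)$. The second bound in (A.4) follows from the first expression for $\Xi$.

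**The first condition in (A.2).** Each entry of $\langle D\rangle$ is $\operatorname{Tr}M\Xi$ with $\|M\|_F=O(\sqrt n)$ and $\|M\|_1=O(n)$. Until the stop, $e_k\le U_k:=\sum_{l<k}\chi_l\|\langle D_l\rangle\|$. By (A.3),
$$\mathbb EU_{k+1}\le(1+O(1/n))\,\mathbb EU_k+O(n^{-1/2}).$$
So $\mathbb EU_n=O(\sqrt n)$, and this condition fails with probability $o(1)$.

**The second condition.** Each entry of $\langle R\widehat\Delta D\rangle$ is $\operatorname{Tr}M\Xi$ with $\|M\|_F=O(n^{3/4})$ and $\|M\|_1=O(n^{5/4})$. By (A.3), $\mathbb E\chi_k\|\langle R\widehat\Delta D\rangle\|=O(n^{-1/12})$.

Next, for typical $z$ we have $\langle D\widehat\Delta D\rangle=\langle T\widehat\Delta T\rangle+O(n^{-1/2})$, and
$$T\widehat\Delta T=R'(\Delta_1\otimes zz^\top)R',\qquad\Delta_1=q^{-1}\mathbf z^\top R'\widehat\Delta R'\mathbf z\,q^{-1}\preceq(y_k+o(1))\Delta/n .$$
Using typicality once more, we get $G\langle D\widehat\Delta D\rangle G\preceq(y_k^2+o(1))\Delta$. Summing the increments gives, uniformly until the stop,
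$$y_k\le y_0+\frac1n\sum_{l<k}y_l^2+o_{\mathbb P}(1).$$
Now $y_0\le1-1/K<K/(K+1)$. The solution of $\dot y=y^2$ with $y(0)=K/(K+1)$ is increasing, and $y(1)=K$. With probability tending to one, induction therefore gives $y_k\le y(k/n)\le K$ for all $k$ up to and including the stop.

**The last two conditions.** Expanding the trace gives
$$\operatorname{Tr}(R+D)^4\le\operatorname{Tr}R^4+4\operatorname{Tr}R^3D+C(\|RD\|_F^2+\|D\|_F^4).$$
Since $\|R'R^3R'\|_1=O(n^{5/4})$, (A.4) gives $|\mathbb E_k\chi_k\operatorname{Tr}R^3D|=O(n^{-1/12})$. For typical $z$ we have $\|D\|_F\le C$ and $\|RD\|_F\le o(1)+Cn^{-1/2}\|RR'\mathbf z\|_F$. Also $\mathbb E_k\|RR'\mathbf z\|_F^2\le4\operatorname{Tr}R^4$. Therefore
$$\mathbb E_k\,\chi_k(n+\operatorname{Tr}R_{k+1}^4)\le(1+C/n)\,\chi_{k-1}(n+\operatorname{Tr}R_k^4).$$

Similarly, (A.4) gives $|\mathbb E_k\chi_kf^\top RDf|=O(n^{-13/12})\|Rf\|^2$. For typical $z$ we have $\|Df\|\le O(n^{-3/4})\|Rf\|+Cn^{-1/2}\|\mathbf z^\top R'f\|$. Therefore
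$$\mathbb E_k\,\chi_k\|R_{k+1}f\|^2\le(1+C/n)\,\chi_{k-1}\|R_kf\|^2 .$$
By the maximal inequality for nonnegative supermartingales, each of the last two conditions fails with probability at most $C/L$.

**Conclusion.** The construction reaches a controlled $R_n$ with probability at least $1-C/L-o(1)$. On this event the claims about dimension and signature hold, as do the first two estimates in (A.1). By (A.4), $\chi_kf^\top D_kf$ has conditional mean $O(n^{-4/3})$ and conditional second moment $O(n^{-2})$. The sum of these increments is thus $O(n^{-1/3})$ in $L^2$. Letting $L\to\infty$ completes the proof. ∎

### A.2 Random matrix facts

**Assumption 2 implies Assumption 1.** Write $z=z'+z''$, where $z'$ is obtained by truncating and recentering each coordinate. Let $\|M\|_F\le1$. At a fixed truncation level, the centered form $z'^\top Mz'$ is bounded in $L^4$, uniformly in $M$ and $d$, by the Hanson–Wright inequality. The centered variables $z_jz_k-z_j'z_k'$, $j\le k$, are orthogonal. So the centered remainder $z^\top Mz-z'^\top Mz'$ has $L^2$ norm at most $C\|z_1''\|_{L^4}$, which vanishes as the level grows. This gives the required uniform integrability.

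**Lemma 11.** *Under Assumption 2, if $m=o(n)$, then almost surely $\|\mathbf Z_H^\top\mathbf Z_H/n-I\|\to0$. Almost surely also, for $\ell=1,2$, every $\varepsilon>0$ and all large $n$,*
$$\|\Gamma_\ell-(\operatorname{Tr}\Sigma_T^\ell)I\|\le\varepsilon\operatorname{Tr}\Sigma_T^\ell+C_\varepsilon n\lambda_{m+1}^\ell,\qquad|\operatorname{Tr}\Gamma_\ell-n\operatorname{Tr}\Sigma_T^\ell|\le\varepsilon n(\operatorname{Tr}\Sigma_T^\ell+m\lambda_{m+1}^\ell).$$

*Proof.* Let $\mathbf Z_{p,k}$ be the $p\times k$ corner of the array. The theorem of Bai and Yin (1993) states that, if $p/k\to y\in(0,1)$, the extreme eigenvalues of $\mathbf Z_{p,k}\mathbf Z_{p,k}^\top/k$ converge almost surely to $(1\pm\sqrt y)^2$. Apply it to the transposed array with small rational $y$, and pass to principal submatrices. This gives the first claim.

Next choose a rational $y$ with $2\sqrt y+y<\varepsilon$. Use principal submatrices when $k\ge n/y$, and monotonicity in $k$ when $k<n/y$. For large $n$ and all $k$, this gives
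$$\|\mathbf Z_{n,k}\mathbf Z_{n,k}^\top-kI\|\le\varepsilon k+C_\varepsilon n .$$

We also have $\sup_k|(nk)^{-1}\|\mathbf Z_{n,k}\|_F^2-1|\to0$ almost surely. Indeed, by Doob's $L^2$ inequality for reverse martingales, the mean of $\sup_{k\ge k_0}|k^{-1}\sum_{j\le k}Z_{ij}^2-1|$ tends to zero as $k_0\to\infty$. It then suffices to apply the strong law in $i$ to this supremum and to each $k<k_0$.

Let $z_j$ be the columns of $\mathbf Z$. For nonincreasing weights $w_j\ge0$, summation by parts shows that $\sum_jw_j(z_jz_j^\top-I)$ has norm at most $\varepsilon\sum w_j+C_\varepsilon nw_1$, and trace at most $\varepsilon n\sum w_j$ in modulus. Apply this to $w_j=\lambda_{j\vee(m+1)}^\ell$ and to $w_j=\lambda_{m+1}^\ell\mathbf 1\{j\le m\}$, subtract, and rename $\varepsilon$. ∎
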